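# A Short Proof for Individually Fair Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In individually fair facility location, every client in a metric space asks for an open facility within its own radius. Dabas, Khuller, and Maiti gave a deterministic polynomial-time algorithm that, on feasible instances, pays at most $1.725$ times the fair optimum and stretches each radius by at most three. We give a short, self-contained proof of their theorem. We write the cost as one polynomial in the opening variables, bound its value at the scaled LP solution by a two-case inequality, and apply pipage rounding. The proof needs no facility splitting, no close and distant facility sets, and no probability, so there is nothing to derandomize. In the Appendix we show that running the same algorithm with two scaling factors lowers the cost factor to $1.7$.

## 1 Introduction

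Metric facility location asks for a set of facilities that minimizes the opening costs plus the distances from the clients to their nearest open facilities. A cheap solution may leave some clients very far from service. Individual fairness, in the sense of Jung, Kannan, and Lutz [11], prevents this by giving each client a radius within which it must be served.

Dabas, Khuller, and Maiti [6] determined how far these radii must be relaxed to allow a constant cost factor. Below a factor of three, the problem is as hard as Set Cover. At three, they obtain cost factor $1.725$. The lower bound is a direct reduction. The upper bound takes more work: it splits facilities into copies twice, rounds the copies at random, compares the outcome with a Poisson experiment, and then removes the randomness. This paper proves the upper bound without any of these four steps.

### 1.1 Problem definition and results

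An instance consists of $m$ facilities $F$ and $n\ge1$ clients $C$ in a metric $d$, opening costs $f_i\ge0$, and radii $R_j\ge0$. All data are rational. For nonempty $S\subseteq F$, write
$$
d(j,S)=\min_{i\in S}d(i,j),\qquad \operatorname{cost}(S)=\sum_{i\in S}f_i+\sum_{j\in C}d(j,S).
$$

**Definition 1 (Fair solution).** Call $S$ *fair* when $d(j,S)\le R_j$ for all $j\in C$. An instance is *feasible* if it has a fair solution, and $\mathrm{OPT}$ is then the least cost of one.

**Definition 2 (Bicriteria approximation).** An algorithm is a *$(\rho,\beta)$-approximation* if, on every feasible instance, its output $S$ has $\operatorname{cost}(S)\le\rho\,\mathrm{OPT}$ and $d(j,S)\le\beta R_j$ for all $j\in C$.

The following lower bound explains the choice $\beta=3$.

**Theorem 3 ([6, Theorem 2]).** *Let $1\le\beta<3$ be fixed. A deterministic polynomial-time $(o(\log n),\beta)$-approximation would imply $\mathrm P=\mathrm{NP}$, even if it only handled instances with equal positive opening costs, unit radii, and nonzero distances in $\{1,2,3\}$.*

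Our subject is the matching upper bound.

**Theorem 4 ([6, Theorem 4]).** *Metric facility location with arbitrary client radii admits a $(1.725,3)$-approximation that is deterministic and runs in polynomial time.*

As in [6], we prove the cost bound against the natural LP relaxation. We also keep the scaling factor and the clustering rule of [6]. The rest of the argument changes as follows.

| Task | In [6] | Here |
|---|---|---|
| Prepare the LP solution | Split facilities to make it complete, then again to give close sets mass exactly one | Cap the scaled openings at one |
| Bound the connection cost | Close and distant averages, miss probabilities, and a Poisson experiment | Monotonicity of $u+e^{-u}$ (Lemma 7) |
| Find the solution | Random rounding of copies, merging, and conditional expectations | At most $m$ moves along lines on which one polynomial is concave (Lemma 5) |

Splitting serves to make certain masses exactly one, so that they can be used as probability distributions. We need only two inequalities: a client's scaled assignment is below one before a certain radius, and at least one from that radius on. Both hold in the original instance.

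### 1.2 Related work and comparison

Filtering an LP solution and selecting disjoint balls goes back to Lin and Vitter [13] and Shmoys, Tardos, and Aardal [15]. Chudak and Shmoys [5] combined clustering with randomized rounding. The constant $1.725$, and the inequality (1) behind it, come from the fault-tolerant algorithm of Byrka, Srinivasan, and Swamy [4], on which [6] is based. That algorithm does not split facilities either, but it is randomized, and its analysis uses correlation properties of dependent rounding together with close and distant averages.

Pipage rounding is due to Ageev and Sviridenko [1], and the concavity argument in Lemma 5 is the one they use for maximum coverage. Sviridenko [16] and Swamy and Shmoys [17] applied the method to facility location. Writing a distance as an integral over balls is also standard; see [8] for a recent use. Lemma 8 of [6] already bounds the tail of the connection distance by an exponential, cut off at three times the filtering radius. Our contribution is to compare that integral directly with the LP cost, and to use its product form as the pipage objective on the original facilities.

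Better cost factors are known when there are no radii. Byrka, Ghodsi, and Srinivasan [3] give a compact analysis of a randomized $1.575$-approximation. It uses splitting, two lemmas of Byrka and Aardal [2], and a clustering order different from the one that gives radius factor three here. Li [12] obtained $1.488$. Building on work of OpenAI [14], Hajiaghayi, Mahdian, and Mirrokni [10] reach the threshold $1.463\ldots$ of Guha and Khuller [9]. Their analysis is considerably longer, and its distance bound [10, Lemma 3.1] is five times a client's largest fractional connection distance.

### 1.3 Organization

Section 2 recalls the hardness reduction. Section 3 contains the whole proof of Theorem 4; its only outside ingredient is that linear programs can be solved in polynomial time. Appendix A gives the improvement to $1.7$.

## 2 Hardness below radius factor three

For completeness we include the reduction of [6], in the form with one client per element that is mentioned there. It is not used later. We rely on the theorem of Dinur and Steurer [7] that, for every fixed $\varepsilon>0$, approximating Set Cover on $q$ elements within $(1-\varepsilon)\ln q$ is NP-hard.

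**Proof of Theorem 3.** Take a Set Cover instance with $q$ elements and optimum $k^*\ge1$. Make each element a client of radius one and each set a facility of cost $q$. Put a client at distance one from the sets containing it and at distance three from the other sets. All remaining pairs of distinct points are at distance two. This is a metric, because the ends of a path of two unit edges are both clients or both facilities.

A solution serves every client at distance below three exactly when it is a set cover. Hence $\mathrm{OPT}=qk^*+q\le2qk^*$, and a $(\rho(n),\beta)$-approximation returns a cover of size at most $2\rho(q)k^*$. For $\rho(n)=o(\log n)$ this implies $\mathrm P=\mathrm{NP}$. ∎

## 3 Deterministic rounding for arbitrary radii

Let $\gamma=1.725$. Since $e^{-1}<0.368$ and $e^{-\gamma}<0.1785$, we have
$$
1+e^{-1}+2e^{-\gamma}\le\gamma. \tag{1}
$$

### 3.1 The LP and a potential function

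Let $(x,y)$ be an optimal solution of
$$
\begin{aligned}
\mathrm{LP}=\min\quad&\sum_{i}f_iy_i+\sum_{i,j}d(i,j)x_{ij}\\
\text{subject to}\quad&\textstyle\sum_i x_{ij}=1 &&(j\in C),\\
&0\le x_{ij}\le y_i &&(i\in F,\ j\in C),\\
&x_{ij}=0 &&(d(i,j)>R_j).
\end{aligned}
$$
Every fair solution gives a feasible point of the same cost, so $\mathrm{LP}\le\mathrm{OPT}$. For a client $j$ and $t\ge0$, define
$$
B_j(t)=\{i\in F:d(i,j)\le t\},\qquad u_j(t)=\gamma\sum_{i\in B_j(t)}x_{ij},\qquad a_j=\min\{t\ge0:u_j(t)\ge1\}.
$$
The step function $u_j$ is nondecreasing and equals $\gamma$ for $t\ge R_j$. Thus $a_j$ exists and $a_j\le R_j$.

The potential of a vector $z\in[0,1]^F$ is
$$
\Phi(z)=\sum_{i\in F}f_iz_i+\sum_{j\in C}\int_0^{3a_j}\prod_{i\in B_j(t)}(1-z_i)\,dt, \tag{2}
$$
where an empty product equals one.

### 3.2 Clustering and pipage rounding

Write $\chi_i$ for the unit vector of facility $i$, and call $i$ *fractional* if $0<z_i<1$.

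1. Scan the clients in nondecreasing order of $a_j$. Declare $B_j(a_j)$ a *cluster* if it is disjoint from all earlier clusters.
2. Start from $z=\bar y$, where $\bar y_i=\min\{1,\gamma y_i\}$.
3. While there is a fractional facility $i$, choose a direction $v$. If $i$ shares a cluster with another fractional facility $k$, take $v=\chi_i-\chi_k$. Otherwise take $v=\chi_i$. The line $\{z+\varepsilon v:\varepsilon\in\mathbb R\}$ meets $[0,1]^F$ in a segment. Move $z$ to the endpoint with smaller $\Phi$, breaking ties arbitrarily.
4. Return $S=\{i:z_i=1\}$.

**Lemma 5.** *Step 3 makes at most $m$ moves and never increases $\Phi$. The output $S$ meets every cluster.*

**Proof.** A move changes only fractional coordinates and makes at least one of them integral. So there are at most $m$ moves.

Along the line $z+\varepsilon v$, a product in (2) is affine in $\varepsilon$ unless two of its factors vary. In that case it is a nonnegative multiple of $(1-z_i-\varepsilon)(1-z_k+\varepsilon)$, which is concave. Hence $\Phi$ is concave on the segment and attains its minimum there at an endpoint.

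Finally, every cluster $B=B_j(a_j)$ satisfies $\sum_{i\in B}z_i\ge1$ throughout. At the start, either some coordinate in $B$ equals one, or the sum is $\gamma\sum_{i\in B}y_i\ge u_j(a_j)\ge1$. A move along $\chi_i-\chi_k$ preserves all cluster sums, since the clusters are disjoint. Before a move along $\chi_i$ with $i\in B$, the other coordinates in $B$ are integral and sum to at least $1-z_i>0$, so one of them equals one and stays so. ∎

### 3.3 Proof of Theorem 4

We compare $\Phi$ with the true cost at the end of the rounding, and with the LP value at the start.

**Lemma 6.** *Every client has $d(j,S)\le3a_j$, and the final vector $z$ satisfies $\Phi(z)=\operatorname{cost}(S)$.*

**Proof.** By Step 1, the ball $B_j(a_j)$ shares a facility $\ell$ with some cluster $B_s(a_s)$ with $a_s\le a_j$, where possibly $s=j$. By Lemma 5 this cluster contains some $i\in S$, and
$$
d(j,i)\le d(j,\ell)+d(\ell,s)+d(s,i)\le a_j+2a_s\le3a_j.
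$$
The final $z$ is the indicator vector of $S$. The integrand of client $j$ in (2) is therefore one for $t<d(j,S)$ and zero afterwards, so its integral is $d(j,S)$. ∎

**Lemma 7.** $\Phi(\bar y)\le\gamma\,\mathrm{LP}$.

**Proof.** The opening term is at most $\gamma\sum_if_iy_i$. Fix a client $j$. Since
$$
0\le 1-\bar y_i=\max\{0,1-\gamma y_i\}\le e^{-\gamma y_i}\le e^{-\gamma x_{ij}},
$$
the integrand of $j$ in (2) is at most $e^{-u_j(t)}$.

The function $u+e^{-u}$ is increasing for $u\ge0$. We have $u_j(t)<1$ for $t<a_j$, and $u_j(t)\le\gamma$ always. With (1), this gives
$$
e^{-u_j(t)}+u_j(t)-\gamma\ \le\
\begin{cases}
e^{-1}+1-\gamma\le-2e^{-\gamma}, & 0\le t<a_j,\\
e^{-\gamma}, & a_j\le t\le3a_j.
\end{cases}
$$
The second interval is twice as long as the first, so the left side has a nonpositive integral over $[0,3a_j]$. Therefore
$$
\int_0^{3a_j}e^{-u_j(t)}\,dt\ \le\ \int_0^{3a_j}\bigl(\gamma-u_j(t)\bigr)\,dt\ =\ \gamma\int_0^{3a_j}\sum_{i:\,d(i,j)>t}x_{ij}\,dt\ \le\ \gamma\sum_id(i,j)x_{ij}.
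$$
Adding these bounds to the opening term proves the lemma. ∎

By Lemmas 5–7, every client has $d(j,S)\le3a_j\le3R_j$, and
$$
\operatorname{cost}(S)=\Phi(z)\le\Phi(\bar y)\le\gamma\,\mathrm{LP}\le1.725\,\mathrm{OPT}.
$$

The algorithm solves one LP and evaluates $\Phi$ at most $2m$ times. Each integrand in (2) is a step function with at most $m+1$ pieces. If $D$ is the least common denominator of $\bar y$, every move keeps the coordinates of $z$ multiples of $1/D$. All evaluations can thus be done exactly in polynomial time, and Theorem 4 follows. ∎

## 4 Conclusion

Theorem 4 rests on three properties of the potential (2). It does not increase during the rounding, it ends at the true cost, and it starts at no more than $1.725\,\mathrm{LP}$. Only the last property depends on the value of $\gamma$, which Appendix A uses to lower the constant slightly. We leave open the question from [6] of the best cost factor at radius factor three.

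## Statement on AI use

This paper was written by Claude, an AI model. The proofs have not been checked by a proof assistant.

## A Two scaling factors

This appendix is not needed for Theorem 4. It borrows the idea of averaging over the scaling factor from Sviridenko [16] and Li [12].

**Proposition 8.** *Running the algorithm of Section 3 with $\gamma=7/5$ and with $\gamma=2$, and keeping the cheaper output, is a deterministic polynomial-time $(1.7,3)$-approximation.*

**Proof.** Use the same LP solution in both runs. Lemmas 5 and 6 and the first paragraph of the proof of Lemma 7 hold for every $\gamma\ge1$. In particular, both outputs have radius factor three. Put
$$
p_j(t)=\sum_{i\in B_j(t)}x_{ij},\qquad h_\gamma(p)=e^{-\gamma p}-e^{-\gamma}+3e^{-\gamma}\,\mathbf 1[p<1/\gamma].
$$
We have $p_j(t)\le1$, and $p_j(t)<1/\gamma$ exactly when $t<a_j$. Hence the term of client $j$ in $\Phi(\bar y)$ is at most
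$$
\int_0^{3a_j}e^{-\gamma p_j(t)}\,dt=\int_0^{3a_j}\bigl(e^{-\gamma p_j(t)}-e^{-\gamma}\bigr)\,dt+3a_je^{-\gamma}\le\int_0^\infty h_\gamma(p_j(t))\,dt.
$$
With $h=(h_{7/5}+h_2)/2$, the mean cost of the two outputs is therefore at most
$$
1.7\sum_if_iy_i+\sum_j\int_0^\infty h(p_j(t))\,dt.
$$
Since $\int_0^\infty(1-p_j(t))\,dt=\sum_id(i,j)x_{ij}$, it suffices to show that $h(p)\le1.7(1-p)$ on $[0,1]$.

The function $h$ jumps down at $1/2$ and $5/7$ and is convex on each of the three resulting intervals. So we need only check $p=0$, $p=1$, and the left limits at the two jumps. We have $h(0)=1+e^{-7/5}+e^{-2}<1.39$ and $h(1)=0$, while
$$
\begin{aligned}
h(\tfrac12-)&=\tfrac12\bigl(e^{-7/10}+2e^{-7/5}+e^{-1}+2e^{-2}\bigr)<0.815<1.7\cdot\tfrac12,\\
h(\tfrac57-)&=\tfrac12\bigl(e^{-1}+2e^{-7/5}+e^{-10/7}-e^{-2}\bigr)<0.483<1.7\cdot\tfrac27.
\end{aligned}
$$
Thus the cheaper output costs at most $1.7\,\mathrm{LP}\le1.7\,\mathrm{OPT}$. ∎
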